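# Multi-task Bayesian Optimization via Gap-Penalized Designs: Optimal High-Probability Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task Bayesian optimization, $n$ correlated black-box functions on a domain of $N$ points are each queried once per round. Dai et al. (2020) state a regret bound of order $\sqrt{T\gamma_T\log(nNT/\delta)/n}$ for this problem, where $\gamma_T$ is the joint information gain. We show that no algorithm satisfies this bound as stated. We then give an algorithm that, after paying for a single round, attains a smaller one. The information gain becomes an effective dimension, and the factor $\log(nT)$ disappears. The confidence term $\log(1/\delta)$ multiplies only a single-task dimension, which can be $n$ times smaller than the joint one. A lower bound shows that the result is optimal up to universal constants over a wide range of parameters.

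**Keywords:** Bayesian Optimization, Multi-task Optimization, High-Probability Regret

## 1. Introduction

Expensive objectives often come in families, such as one device tuned for several operating conditions or one model trained on several datasets. An experiment on one member of the family then tells us something about the others. Dai et al. (2020) model such a family by a multi-task Gaussian process. Their algorithm, MT-GP-UCB, lets each task maximize its own upper confidence bound under the joint posterior. Their Theorem 1 asserts that, with probability $1-\delta$, the task-averaged regret satisfies, for all $T$,

$$R_T\le U_T:=\sqrt{\frac{8T\beta_T\gamma_T}{n\log(1+\sigma^{-2})}},\qquad \beta_T=2\log\frac{nNT^2\pi^2}{6\delta}.\tag{1}$$

This raises two questions. The first is whether the tasks must coordinate their queries to gain the factor $1/\sqrt n$. We give an instance where $U_T$ tends to zero while MT-GP-UCB has regret of order $T\sqrt{\log T}$. The second is whether a high-probability guarantee must cost the product of $\log(1/\delta)$ and the complexity of all $n$ tasks. We show that it need not.

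We propose MT-GP-Design, which plans the queries of all tasks together. For every Gaussian prior, at constant noise level, its regret is

$$O\left(\sqrt{\log(N/\delta)}+\sqrt{\tfrac Tn\big(d_T\log N+\kappa_T\log(1/\delta)\big)}\right).$$

Here $d_T=O(\gamma_T)$ is the joint effective dimension, which can be as large as $nN$, and $\kappa_T\le\min\{d_T,N\}$ is a single-task dimension. We also prove a matching lower bound.

## 2. Related Works

### 2.1 Gaussian Processes

A Gaussian process (GP) on a finite set can be written as $f(z)=\mu(z)+\langle\phi_z,g\rangle$, with $g$ a standard Gaussian vector. Its covariance is $K(z,z')=\langle\phi_z,\phi_{z'}\rangle$. After observations at $z_1,\dots,z_r$ with independent $\mathcal N(0,\sigma^2)$ noise, the posterior is Gaussian with covariance

$$\Sigma(z,z')=\phi_z^\top\Big(I+\sigma^{-2}\sum_{l\le r}\phi_{z_l}\phi_{z_l}^\top\Big)^{-1}\phi_{z'}.\tag{2}$$

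This remains true when the points are chosen adaptively. In a multi-task GP, $z$ is a task–point pair. The separable covariance $k_X\otimes k_{\rm task}$ (Bonilla et al., 2008) is the standard example.

### 2.2 Bayesian Optimization with Gaussian Processes

For one task, GP-UCB has regret $O(\sqrt{T\gamma_T\log(NT/\delta)})$ (Srinivas et al., 2012). Takeno et al. (2023) remove the $\log T$ in expectation. For objectives in a reproducing kernel Hilbert space, elimination methods give bounds of the same product form (Camilleri et al., 2021; Li and Scarlett, 2022), and Ma and Scarlett (2026) prove a general lower bound up to logarithms. For particular smooth kernels, localization around the maximizer improves on $\gamma_T$ (Iwazaki, 2025; Zheng, 2026). Those single-task bounds have kernel-dependent constants and are not comparable with ours.

Our method uses several existing ideas:

- Trading estimated gaps against a log-determinant follows Foster et al. (2020).
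- The induction that compares estimated and true gaps across epochs follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022).
- Wagenmaker et al. (2021) separate a Gaussian-width term from a $\log(1/\delta)$ term in linear and semi-bandit problems. This is the closest precedent for the form of our bound. Their guarantees involve the ambient dimension and logarithms of the horizon.
- Classical design rounding needs at least as many samples as dimensions (Allen-Zhu et al., 2021). We instead combine the theorem of Marcus et al. (2015), in the paired form used by Bownik and Londner (2019), with the digit-by-digit rounding of Lovász et al. (1986).

### 2.3 Multi-task Bayesian Optimization

Krause and Ong (2011) and Sessa et al. (2023) treat tasks that arrive one at a time. Chowdhury and Gopalan (2021) observe all tasks at a common point.

When queries are simultaneous, bounds for optimistic and sampling methods contain either a multiplicative loss or a burn-in that grows with the dimension or the information gain (Desautels et al., 2014; Chan et al., 2021; Hong et al., 2022; Takeno and Iwazaki, 2026). Elimination avoids this for a single function, but keeps the product form above.

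Our setting is that of Dai et al. (2020). We know of no earlier bound for it whose confidence term has a single-task dimension, and of no matching lower bound.

## 3. The Multi-task GP-Design Algorithm

Let $|\mathcal X|=N\ge2$, and write $z=(i,x)\in[n]\times\mathcal X$. The objective $f$ is a GP with known mean $\mu$ and known covariance $K\neq0$, where $K(z,z)\le1$. We do not require separability.

In round $t$ the learner picks one point $x_t^i$ for every task $i$. It then observes the values $f(i,x^i_t)$ with independent $\mathcal N(0,\sigma^2)$ noise. The gaps and the regret are

$$\Delta(i,x)=\max_{x'}f(i,x')-f(i,x),\qquad R_T=\frac1n\sum_{t\le T}\sum_{i\le n}\Delta(i,x_t^i).$$

As in (1), $\gamma_T$ is the largest mutual information between $f$ and the observations from $T$ fixed rounds of queries.

**Two dimensions.** Put $s=\max\{\sigma,1\}$. For real $m>0$, let $\mathcal W_m$ be the set of *designs* $w\ge0$ with $\sum_xw_{(i,x)}=m$ for every $i$. An integer design is a plan for $m$ rounds. Define

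$$A_w=s^{-2}\sum_zw_z\phi_z\phi_z^\top,\qquad \operatorname{df}(A)=\operatorname{tr}\big[A(I+A)^{-1}\big],\qquad d_m=\max_{w\in\mathcal W_m}\operatorname{df}(A_w).$$

Let $d_m^{(i)}$ be the same quantity for task $i$ alone, so that $d_m^{(i)}\le N$.

Let $K^\circ$ be $K$ with all cross-task covariances set to zero. Let $\rho$ be the least number with $K\preceq\rho K^\circ$. Then $1\le\rho\le n$, by the Cauchy–Schwarz inequality. The *confidence dimension* is

$$\kappa_m=\min\Big\{d_m,\ \max\Big(1,\ \frac1n\sum_{i}d^{(i)}_{\rho m}\Big)\Big\}.$$

For a separable covariance with $k_{\rm task}(i,i)=1$, we have $\rho=\|k_{\rm task}\|$. The average above is then the effective dimension of $k_X$ alone, with budget $\rho m$.

Let $\tilde A_w$ be defined like $A_w$, from features of the covariance $\rho K^\circ$. Set

$$\Psi_m(w)=\begin{cases}n\log\det(I+A_w)&\text{if }\kappa_m=d_m,\\ \log\det(I+\tilde A_w)&\text{otherwise.}\end{cases}$$

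**MT-GP-Design.** Given $\delta\in(0,1)$, put

$$L=\log(8N/\delta),\qquad V=\sum_i\max_xK\big((i,x),(i,x)\big),\qquad m_0=\lceil s^2/V\rceil.$$

Epoch $j=0,1,\dots$ lasts $m=m_j=2^jm_0$ rounds and proceeds as follows.

1. Compute the posterior mean $\mu_j$ from the earlier epochs, and the estimated gaps $\hat\Delta_j(i,x)=\max_{x'}\mu_j(i,x')-\mu_j(i,x)$.
2. Set $\lambda_j=s^{-1}\sqrt{nm\log(2N)/d_m}$ and $\theta_j=s^{-1}\sqrt{mL/(n\kappa_m)}$. Find $w\in\mathcal W_m$ maximizing the concave function
$$F_j(w)=-\langle w,\hat\Delta_j\rangle+s^2\lambda_j\log\det(I+A_w)+s^2\theta_j\Psi_m(w).$$
3. Choose an integer design $\bar w\in\mathcal W_m$ with $\langle\bar w,\hat\Delta_j\rangle\le\langle w,\hat\Delta_j\rangle$ and $I+A_{\bar w}\succeq(I+A_w)/800$. One exists by Lemma 8.
4. Execute $\bar w$, with each task making its queries in increasing order of $\hat\Delta_j$.

The first determinant spreads exploration across correlated tasks. The second limits the posterior variance of a sum of errors over tasks, which governs the upper tail of $R_T$. The algorithm does not need to know $T$.

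Step 3 is a finite search, and we make no claim about its running time. We therefore also define an *exchange variant*. It uses $d_m$ in place of $\kappa_m$, and replaces the maximization and the rounding by local search. Starting from an integer design supported on $\{\hat\Delta_j=0\}$, it moves one query within a task for as long as some such move raises $F_j$ by more than $s^2(\lambda_j+n\theta_j)d_m/(nm)$.

## 4. Theoretical Analysis

Throughout, $C$ and $c$ denote positive universal constants that may change between occurrences. The proofs are in Appendix A.

**Theorem 1** *For every prior as in Section 3, MT-GP-Design has the following guarantees.*

*(a) For each $T$, with probability at least $1-\delta$,*

$$R_T\le C\left[\sqrt L+s\sqrt{\frac Tn\big(d_T\log N+\kappa_TL\big)}\right].$$

*(b) Let $\xi_T=\min\{\gamma_T,\ \kappa_T(\log\log_2(2T))^2\}$. With probability at least $1-\delta$, simultaneously for all $T\ge1$,*

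$$R_T\le C\left[\sqrt L+s\sqrt{\frac Tn\big(d_T\log N+\kappa_TL+\xi_T\big)}\right].$$

*(c) The exchange variant makes at most $nm(1+nm)$ moves in an epoch of length $m$. It satisfies (a) with $d_T$ in place of $\kappa_T$.*

To compare this with (1), we relate $d_T$ to $\gamma_T$. Single-task comparisons of this kind are known; see Zhang et al. (2026) and Janz et al. (2026).

**Lemma 2** *For every $T\ge1$,*

$$s^2d_T\le\frac{6\gamma_T}{\log(1+\sigma^{-2})},\qquad d_T\le6\gamma_T,\qquad\sum_{j:\,m_j\le T}d_{m_j}\le36\gamma_T.$$

Since $\kappa_T\le d_T$, Theorem 1(b) and Lemma 2 immediately give the following.

**Corollary 3** *With probability at least $1-\delta$, for all $T\ge1$,*

$$R_T\le C\sqrt L+C\min\Big\{U_T,\ s\sqrt{T\gamma_TL/n}\Big\}.$$

Thus (1) becomes true, up to a constant, after changing the algorithm and adding the cost of one round. At any fixed noise level, $\beta_T$ can also be replaced by a number that depends on neither $n$ nor $T$, even though the guarantee is uniform in time.

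The next theorem shows that both dimensions in Theorem 1 are needed.

**Theorem 4** *There is a universal $\delta_0>0$ with the following property. Let $\delta\le\delta_0$, and suppose*

$$1\le D\le n\min\{T/\sigma^2,\sqrt N\},\qquad\max\{1,D/n\}\le\kappa\le\min\{D,N\}.$$

*Then there is a centered separable prior with variances at most one, $d_T\le D$ and $\kappa_T\le\kappa$, under which every algorithm satisfies, with probability greater than $\delta$,*

$$R_T\ge c\left[\sqrt{\min\{\kappa,\log N\}+\log\tfrac1\delta}+\sigma\sqrt{\frac Tn\Big(D\log N+\kappa\log\tfrac1\delta\Big)}\right].$$

Suppose in addition that $\sigma\ge1$, and that $\kappa\ge\log N$ or $\sigma^2TD\ge n$. Then the two theorems agree. The minimax $(1-\delta)$-quantile of $R_T$, over priors with $d_T\le D$ and $\kappa_T\le\kappa$, is

$$\Theta\left(\sqrt{\log\tfrac N\delta}+\sigma\sqrt{\frac Tn\Big(D\log N+\kappa\log\tfrac1\delta\Big)}\right),$$

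with universal constants. For $\sigma<1$ the bounds agree up to a factor $O(1/\sigma)$.

Every prior satisfies $d_T\le nT/\sigma^2$ and $d_T/n\le\kappa_T\le\min\{d_T,N\}$. The substantive restriction in Theorem 4 is therefore $D\le n\sqrt N$.

## 5. Examples

Both examples are analytical, and both take $\sigma=1$.

### 5.1 Identical Tasks

Let $N=T^2$ and $n=T^4$. Let all tasks equal one function whose values are independent, with variance one and distinct means in $[0,1]$.

**Proposition 5** *Fix $\delta$ and let $T\to\infty$. Then $U_T\to0$. With probability tending to one, every algorithm has $R_T\ge\sqrt{\log T}$, and MT-GP-UCB with any deterministic exploration coefficients has $R_T\ge\frac12T\sqrt{\log T}$. MT-GP-Design and its exchange variant have $R_T=O(\sqrt{\log T})$ with probability at least $1-\delta$.*

Hence (1) is false, and adding the cost of one round does not repair it for MT-GP-UCB. The error is in Lemma 5 of Dai et al. (2020). Its proof equates the conditional entropy of a round's observations with the sum of their individual conditional entropies, which fails for correlated tasks.

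### 5.2 Weakly Coupled Tasks

Let $k_X$ and $k_{\rm task}$ have unit diagonal, and let the eigenvalues of $k_{\rm task}$ lie in $[\frac12,2]$. Write $d^X_T$ for the effective dimension of $k_X$. Since $\frac12K^\circ\preceq K\preceq2K^\circ$, we have $\frac n2d_T^X\le d_T\le2nd_T^X$ and $\kappa_T\le2d_T^X$.

Take $\delta=e^{-n}$ and $T\ge n$. Theorem 1 gives $R_T=O(\sqrt{Td_T^X\log N})$, whereas Lemma 2 gives $U_T\ge c\sqrt{nTd^X_T}$. An exponentially small failure probability costs only a constant factor here, and our bound is smaller than (1) by a factor of order $\sqrt{n/\log N}$.

## 6. Conclusion and Future Work

The worst-case high-probability regret of multi-task Bayesian optimization is governed by two dimensions. The joint dimension multiplies $\log N$, and a single-task dimension multiplies $\log(1/\delta)$. The sharp rates for vanishing noise and for $d_T$ close to $nN$ remain open. Recent algorithms for the Kadison–Singer problem (Jadbabaie et al., 2026) may make Step 3 efficient, but we have not verified this.

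## Appendix A. Proofs

Besides textbook Gaussian and information inequalities, we use two published results.

**Lemma 6** *(Marcus et al., 2015, Theorem 1.4) Let $v_1,\dots,v_r$ be independent, finitely supported random vectors with $\sum_l\mathbb Ev_lv_l^\top=I$ and $\mathbb E\|v_l\|^2\le\epsilon$ for all $l$. Then $\|\sum_lv_lv_l^\top\|\le(1+\sqrt\epsilon)^2$ with positive probability.*

**Lemma 7** *(Bobkov and Götze, 1999; the dual form of the inequality of Talagrand, 1996) For a standard Gaussian vector $g$ and a Lipschitz function $H$,*

$$\log\mathbb E\exp\Big(\inf_h\big\{H(g+h)+\tfrac12\|h\|^2\big\}\Big)\le\mathbb EH(g).$$

Apply Lemma 7 to a finite maximum $H(g)=\max_a(\langle\alpha_a,g\rangle+c_a+\frac12\|\alpha_a\|^2)$. Because $\|\alpha_a+h\|^2\ge0$, the infimum is at least $\max_a(\langle\alpha_a,g\rangle+c_a)$. So for centered jointly Gaussian variables $X_a$ and real numbers $c_a$,

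$$\log\mathbb E\exp\max_a(X_a+c_a)\le\mathbb E\max_a\big(X_a+c_a+\tfrac12\operatorname{Var}X_a\big).\tag{3}$$

### A.1 Analysis of One Epoch

Put $c_0=800$.

**Lemma 8** *Let $m$ be a positive integer, $w\in\mathcal W_m$, and $\hat\Delta$ any cost vector. There is an integer design $\bar w\in\mathcal W_m$ with $\langle\bar w,\hat\Delta\rangle\le\langle w,\hat\Delta\rangle$ and $I+A_{\bar w}\succeq(I+A_w)/c_0$.*

**Proof** There are finitely many integer designs, and both conditions are closed in $w$. It therefore suffices to treat $w$ with dyadic rational entries. Write $M_w=I+A_w/400$.

Suppose $2^bw$ is integral for some $b\ge1$. We remove one binary digit. In each task, the number of $z$ with $2^bw_z$ odd is even. Group these points into pairs $(z_l,z_l')$ within tasks, and set

$$a_l=\frac{M_w^{-1/2}\phi_{z_l}}{20s\,2^{b/2}},\qquad a_l'=\frac{M_w^{-1/2}\phi_{z'_l}}{20s\,2^{b/2}},\qquad S=\sum_l\big(a_la_l^\top+a_l'a_l'^\top\big).$$

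Every paired point has weight at least $2^{-b}$, so $S\preceq I$.

In the space of twice the dimension, let the $v_l$ be independent and uniform on the four vectors $\sqrt2(a_l,\pm a'_l)$ and $\sqrt2(a_l',\pm a_l)$. Then

$$\sum_l\mathbb Ev_lv_l^\top=\operatorname{diag}(S,S),\qquad\|v_l\|^2\le\epsilon_b:=2^{-b}/100.$$

Append deterministic vectors of squared norm at most $\epsilon_b$ whose outer products sum to $\operatorname{diag}(I-S,I-S)$, and apply Lemma 6. In the resulting outcome, the two diagonal blocks of the total are $I+Q$ and $I-Q$, where

$$Q=\sum_l\varepsilon_l\big(a_la_l^\top-a_l'a_l'^\top\big)$$

for some signs $\varepsilon_l$. Hence $\|Q\|\le2\sqrt{\epsilon_b}+\epsilon_b$.

Define $w'$ by adding $\varepsilon_l2^{-b}$ to $w_{z_l}$ and subtracting it from $w_{z_l'}$. Reversing all signs preserves $\|Q\|$, so we may assume $\langle w',\hat\Delta\rangle\le\langle w,\hat\Delta\rangle$. Moreover $w'\in\mathcal W_m$, the vector $2^{b-1}w'$ is integral, and

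$$M_{w'}=M_w^{1/2}(I+Q)M_w^{1/2}\succeq(1-2\sqrt{\epsilon_b}-\epsilon_b)M_w.$$

Repeat until the design is integral. Since $\sum_{b\ge1}(2\sqrt{\epsilon_b}+\epsilon_b)=\frac{\sqrt2+1}5+\frac1{100}<\frac12$, we obtain

$$I+A_{\bar w}\succeq M_{\bar w}\succeq M_w/2\succeq(I+A_w)/800.\qquad\blacksquare$$

For epoch $j$, with $m=m_j$, define

$$H_m=\sqrt{d_m\log(2N)}+\sqrt{\kappa_mL},\qquad B_j=s\sqrt{n/m}\,H_m.$$

The choice of $\lambda_j$ and $\theta_j$ gives

$$B_j=\frac{s^2(\lambda_jd_m+n\theta_j\kappa_m)}m=\frac{n\log(2N)}{\lambda_j}+\frac L{\theta_j}.\tag{4}$$

A *selection* is a vector $a=\sum_i\pm\mathbf 1_{(i,x^i)}$, with one point and one sign for each task. For a function $p$ on task–point pairs, write $p_a=\sum_ip(i,x^i)$.

**Lemma 9** *Let $\Sigma$ be the posterior covariance at the end of epoch $j$. For either version of the algorithm, there are numbers $b^i\ge0$, determined at the start of the epoch, such that $p(i,x)=\hat\Delta_j(i,x)+b^i$ satisfies*

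*(i) $\langle\bar w,\hat\Delta_j\rangle+m\sum_ib^i\le3mB_j$;*

*(ii) $\lambda_j\Sigma(z,z)\le c_0p(z)$ for every $z$;*

*(iii) $\theta_j\,a^\top\Sigma a\le c_0p_a$ for every selection $a$.*

**Proof** We drop the index $j$. Let $\Sigma_w(z,z')=\phi_z^\top(I+A_w)^{-1}\phi_{z'}$. Let $\tilde\Sigma_w$ be its analogue for $\rho K^\circ$, which is block diagonal over tasks. For invertible $K$ we have $\Sigma_w=(K^{-1}+s^{-2}\operatorname{diag}w)^{-1}$, which is monotone in $K$. By continuity, $\Sigma_w\preceq\tilde\Sigma_w$ in general.

*Main algorithm.* Let $w$ maximize $F$, and put $v(z)=\Sigma_w(z,z)$. Put $u(z)=nv(z)$ if $\kappa_m=d_m$, and $u(z)=\tilde\Sigma_w(z,z)$ otherwise. In both cases,

$$a^\top\Sigma_wa\le u_a,\qquad\langle w,v\rangle\le s^2d_m,\qquad\langle w,u\rangle\le s^2n\kappa_m.\tag{5}$$

The first inequality follows from Cauchy–Schwarz in the first case and from block diagonality in the second. The other two follow from $\langle w,v\rangle=s^2\operatorname{df}(A_w)$, its analogue for $\tilde A_w$, and $\operatorname{df}(\tilde A_w)\le\sum_id^{(i)}_{\rho m}$.

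The gradient of $F$ at $w$ is $-\hat\Delta+\lambda v+\theta u$. By optimality on a product of simplices, there are numbers $b^i$ with

$$\lambda v(i,x)+\theta u(i,x)\le\hat\Delta(i,x)+b^i,\tag{6}$$

and equality holds on the support of $w$. Evaluating (6) where $\hat\Delta(i,x)=0$ shows that $b^i\ge0$.

Summing (6) against $w$ and using (4) and (5) gives $\langle w,\hat\Delta\rangle+m\sum_ib^i\le mB$. Step 3 then gives (i). By (2), the inequality $s\ge\sigma$ and Step 3, we have $\Sigma\preceq\Sigma_{\bar w}\preceq c_0\Sigma_w$. Thus (5) and (6) give (ii) and (iii).

*Exchange variant.* Put $\Lambda=\lambda+n\theta$. Then $mB=s^2\Lambda d_m$, and the threshold for a move is $B/n$.

The eigenvalues of any $A_w$ are at most $nm$, so $\log\det(I+A_w)\le(1+nm)d_m$. Thus $F$ starts nonnegative and never exceeds $(1+nm)mB$. At most $nm(1+nm)$ moves are made.

Let $\bar w$ be the final design, and put $v(z)=\Sigma_{\bar w}(z,z)$. Fix a query $z'$ of $\bar w$, and let $v_-$ be the corresponding variance with that query removed. Since $v_-\le1\le s^2$,

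$$v\le v_-,\qquad v(z')=\frac{v_-(z')}{1+v_-(z')/s^2}\ge\frac{v_-(z')}2.\tag{7}$$

Placing the removed query at $z$ increases $F$ by $-\hat\Delta(z)+s^2\Lambda\log(1+v_-(z)/s^2)$. Recall that $t/2\le\log(1+t)\le t$ on $[0,1]$. The stopping rule therefore implies, for every $z$ in the task of $z'$,

$$-\hat\Delta(z)+\tfrac12\Lambda v(z)\le-\hat\Delta(z')+2\Lambda v(z')+B/n.$$

Let $b^i$ be the average of the right side over the $m$ queries of task $i$. Then $b^i\ge0$ and $\Lambda v\le2p$. Together with $\Sigma\preceq\Sigma_{\bar w}$ and $a^\top\Sigma_{\bar w}a\le nv_a$, this gives (ii) and (iii). Finally,

$$\langle\bar w,\hat\Delta\rangle+m\sum_ib^i\le2\Lambda s^2d_m+mB=3mB.\qquad\blacksquare$$

We next control the estimation errors of all tasks together, with no union bound over tasks. Define

$$e_j=f-\mu_j,\qquad\eta^i_j=\max_x\Big(|e_{j+1}(i,x)|-\tfrac18\hat\Delta_j(i,x)\Big),\qquad\eta_j=\sum_i\eta_j^i.$$

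**Lemma 10** *For every $y\ge0$, $\ \mathbb P\big(\eta_j>9c_0(B_j+y/\theta_j)\big)\le e^{-L-y}$.*

**Proof** Condition on the history through epoch $j$. Then $e=e_{j+1}$ has law $\mathcal N(0,\Sigma)$, and the function $p$ of Lemma 9 is fixed. Put $\lambda'=\lambda_j/(8c_0)$, $\theta'=\theta_j/(8c_0)$, and

$$G=\sum_i\max_x\big(|e(i,x)|-p(i,x)/8\big)=\max_a\big(\langle a,e\rangle-p_a/8\big),$$

where $a$ ranges over selections. By Lemma 9(iii), $\frac12\operatorname{Var}(\theta'\langle a,e\rangle)\le\theta'p_a/16$. Inequality (3) gives

$$\log\mathbb E\exp(\theta'G)\le\theta'\sum_i\mathbb E\max_x\big(|e(i,x)|-p(i,x)/16\big).$$

By Lemma 9(ii), $p(z)/16\ge\lambda'\Sigma(z,z)/2$. Each of the $2N$ variables $\exp(\pm\lambda'e(z)-\lambda'^2\Sigma(z,z)/2)$ in a task has mean one. By Jensen's inequality, each expectation on the right is at most $\log(2N)/\lambda'$.

Markov's inequality and (4) now show that, outside an event of probability $e^{-L-y}$,

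$$G\le\frac{n\log(2N)}{\lambda'}+\frac{L+y}{\theta'}=8c_0\Big(B_j+\frac y{\theta_j}\Big).$$

Finally, $\eta_j=G+\frac18\sum_ib^i\le G+\frac38B_j$. ■

### A.2 Proof of Theorem 1

*Step 1: true and estimated gaps.* Define

$$\zeta_j^i=\max_x\big(|e_j(i,x)|-\tfrac12\Delta(i,x)\big)\ge0,\qquad\zeta_j=\sum_i\zeta^i_j.$$

Fix a task $i$ and omit it from the arguments. For any $x$ and $x'$,

$$\mu_j(x')-\mu_j(x)=\Delta(x)-\Delta(x')+e_j(x)-e_j(x').$$

Take $x'$ first to maximize $\mu_j$, and then to maximize $f$. This gives

$$\hat\Delta_j(x)\le\tfrac32\Delta(x)+2\zeta_j^i,\qquad\Delta(x)\le2\hat\Delta_j(x)+4\zeta^i_j.\tag{8}$$

The first inequality implies $|e_{j+1}(x)|\le\frac3{16}\Delta(x)+\frac14\zeta_j^i+\eta_j^i$. Hence $\zeta_{j+1}\le\frac14\zeta_j+\eta_j$. Multiplying by $m_{j+1}=2m_j$ and summing, we get for every $J$

$$\sum_{j\le J}m_j\zeta_j\le2m_0\zeta_0+4\sum_{j<J}m_j\eta_j.\tag{9}$$

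*Step 2: regret decomposition.* Suppose round $T$ lies in epoch $J$. Let $t_j$ be the number of the first $T$ rounds that lie in epoch $j$. By the ordering in Step 4 of the algorithm and Lemma 9(i), the estimated gaps in those rounds sum to at most $3t_jB_j$. By (8), $nR_T\le\sum_{j\le J}t_j(6B_j+4\zeta_j)$. Using (9) when $J\ge1$, we obtain in all cases

$$nR_T\le6\sum_{j\le J}t_jB_j+8t_0\zeta_0+16\sum_{j<J}m_j\eta_j.\tag{10}$$

We have $\mathcal W_m=m\mathcal W_1$, and $t\mapsto t/(1+t)$ is increasing and concave. So $d_m$ is nondecreasing and $d_m/m$ is nonincreasing. The same holds for $\kappa_m$. It follows that $t_jB_j\le s\sqrt{nt_j}\,H_{t_j}\le s\sqrt{nt_j}\,H_T$. Since the epoch lengths double,

$$\sum_{j\le J}t_jB_j\le5s\sqrt{nT}\,H_T.\tag{11}$$

*Step 3: the first epoch.* We have $\zeta_0\le\sum_i\max_x|\langle\phi_{(i,x)},g\rangle|$. The right side is $\sqrt{nV}$-Lipschitz in $g$ and has mean at most $\sqrt{2nV\log(2N)}$. By Gaussian concentration, $\zeta_0\le3\sqrt{nVL}$ outside an event of probability $e^{-L}$. Assume this bound from now on.

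If $m_0=1$, then $t_0\zeta_0\le3n\sqrt L$, because $V\le n$.

For the other case, consider the design that puts all weight on a point of largest variance in each task. Since $\operatorname{df}(A)\ge\operatorname{tr}A/(1+\operatorname{tr}A)$, this design shows that

$$\kappa_m\ge\min\{1,d_m\}\ge\tfrac12\min\{1,mV/s^2\}.\tag{12}$$

If $m_0\ge2$, then $t_0\le\min\{T,2s^2/V\}$, so $t_0V\le4s^2\kappa_T$. Therefore $t_0\zeta_0\le6s\sqrt{nT\kappa_TL}$.

*Step 4: allocating the failure probability.* Let $y_j\ge0$ be deterministic, and suppose $\eta_j\le9c_0(B_j+y_j/\theta_j)$ for all $j<J$. Then (10), (11) and Step 3 give

$$R_T\le C\Big[\sqrt L+s\sqrt{T/n}\,H_T+\frac s{\sqrt{nL}}\sum_{j<J}y_j\sqrt{m_j\kappa_{m_j}}\Big].\tag{13}$$

For (a), take $y_j=J-j$. By Lemma 10, the total failure probability is at most $e^{-L}\sum_{k\ge0}e^{-k}\le\delta$. Since $m_j\le2^{j+1-J}T$ for $j<J$, the sum in (13) is at most $C\sqrt{T\kappa_T}$. This proves (a).

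The same argument, with $d_m$ in place of $\kappa_m$, proves the regret bound in (c). The number of moves was bounded in the proof of Lemma 9.

For (b), note from (12) that $\frac12\le\kappa_{m_j}\le N$ for every $j$. These values lie in at most $\log_2N+2\le2N$ intervals of the form $[2^{q-1},2^q)$. Let $r_j$ count the indices $k\le j$ for which $\kappa_{m_k}$ lies in the same interval as $\kappa_{m_j}$.

Take $y_j=2\log r_j$, which does not depend on $T$. The total failure probability over all epochs is at most $e^{-L}(1+2N\pi^2/6)\le\delta$. For $j<J$, Lemma 2 gives

$$y_j^2\kappa_{m_j}\le4r_j\kappa_{m_j}\le8\sum_{k\le j}\kappa_{m_k}\le8\sum_{k:\,m_k\le T}d_{m_k}\le C\gamma_T.$$

Also $r_j\le j+1\le\log_2(2T)$. Hence $y_j^2\kappa_{m_j}\le C\xi_T$, and the sum in (13) is at most $C\sqrt{T\xi_T}$. This proves (b). ■

### A.3 Proof of Lemma 2

For positive semidefinite $A$ and $M$, comparing $A$ with $A+M$ gives

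$$\begin{aligned}\operatorname{df}(A)&\le\operatorname{df}(M)+\operatorname{tr}[A(I+M)^{-1}],\\ \log\det(I+A)&\le\log\det(I+M)+\operatorname{tr}[A(I+M)^{-1}].\end{aligned}\tag{14}$$

Put $\Gamma(m)=\max_{w\in\mathcal W_m}\log\det(I+A_w)$.

First let $M=A_{\bar w}$, where $\bar w$ maximizes the log-determinant over the integer designs in $\mathcal W_T$. Use the notation of (7). For every query $z'$ and every $z$ in the same task, optimality gives $v(z)\le v_-(z)\le v_-(z')\le2v(z')$. Hence $\operatorname{tr}[A_w(I+M)^{-1}]\le2\operatorname{df}(M)$ for all $w\in\mathcal W_T$.

Since $s\ge\sigma$, we have $\operatorname{df}(M)\le\log\det(I+M)\le2\gamma_T$. Therefore (14) yields

$$d_T\le3\operatorname{df}(M)\le6\gamma_T,\qquad\Gamma(T)\le6\gamma_T.$$

Every eigenvalue $l$ of $s^2M$ satisfies

$$\frac{s^2l}{s^2+l}\le\frac{\log(1+l/\sigma^2)}{\log(1+\sigma^{-2})}.$$

For $\sigma\ge1$, this follows from $t/(1+t)\le\log(1+t)\le t$. For $\sigma<1$, the number $\min\{1,l\}$ lies between the two sides. Summing over the eigenvalues gives $s^2\operatorname{df}(M)\le2\gamma_T/\log(1+\sigma^{-2})$, which proves the first claim.

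For the last claim, let $M$ instead attain $\Gamma(m)$. First-order optimality gives $\operatorname{tr}[A_w(I+M)^{-1}]\le\operatorname{df}(M)$ on $\mathcal W_m$, so $d_m\le2\operatorname{df}(M)$. Also

$$\Gamma(2m)-\Gamma(m)\ge\log\det\big(I+M(I+M)^{-1}\big)\ge(\log2)\operatorname{df}(M).$$

Thus $d_m\le3(\Gamma(2m)-\Gamma(m))$. The sum over $m_j\le T$ telescopes to at most $3\Gamma(2T)\le6\Gamma(T)\le36\gamma_T$. ■

### A.4 Proof of Theorem 4

Write $\ell=\log(1/\delta)$. We construct one prior for each of three terms. The theorem follows by using the prior for the largest term. If all prior variances equal $\tau^2$, then $\operatorname{df}(A)\le\operatorname{tr}A$ gives

$$d_T\le nT\tau^2/\sigma^2,\qquad d_T^{(i)}\le T\tau^2/\sigma^2.\tag{15}$$

**The term $\sigma\sqrt{TD\log N/n}$.** Let $f(z)=\tau Y_z$, with independent standard Gaussians $Y_z$. Choose $\tau$ so that $h:=T\tau^2/\sigma^2=c_1D/n$, for a universal $c_1\le1$ fixed below. Then $\tau\le1$ and $\rho=1$. By (15), $d_T\le D$ and $\kappa_T\le\max\{1,D/n\}\le\kappa$.

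Let $W_z\in[0,1]$ be the fraction of rounds in which $z$ is queried, and put $\pi(y)=\mathbb E[W_z\mid Y_z=y]$. By the chain rule, the relative entropy of the history given $Y_z=y'$, with respect to the history given $Y_z=y$, is at most $h\pi(y')(y-y')^2/2$.

For probability measures $P,Q$ and a random variable $W\in[0,1]$, the triangle inequality in $L^2$ gives

$$\big|\sqrt{\mathbb E_PW}-\sqrt{\mathbb E_QW}\big|\le\big\|\sqrt{dP}-\sqrt{dQ}\big\|_2\le\sqrt{\mathrm{KL}(Q\|P)}.$$

Consequently $\sqrt{\pi(y)}\le\sqrt{\pi(y')}\,(1+\sqrt h\,|y-y'|)$. Average over a standard Gaussian $y'$ and apply Cauchy–Schwarz:

$$\pi(y)\le\psi(y)\,\mathbb EW_z,\qquad\psi(y)=\big(1+\sqrt{h(1+y^2)}\big)^2.$$

Let $M_N$ be the expected maximum of $N$ independent standard Gaussians, and let $Y$ be standard Gaussian. The $W_z$ sum to one in each task, and $Y_z\le u+(Y_z-u)_+$ for every real $u$. Hence

$$\frac{\mathbb ER_T}{T\tau}\ge M_N-u-\mathbb E\big[\psi(Y)(Y-u)_+\big].\tag{16}$$

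Take $u=\sqrt{1.5\log N}$. Because $h\le\sqrt N$, the last expectation is $O(N^{-1/4}\log N)$, while $M_N\sim\sqrt{2\log N}$. So the right side of (16) is at least $0.1\sqrt{\log N}$ whenever $N\ge N_0$, where $N_0$ does not depend on $c_1$.

For $2\le N<N_0$, take $u=0$. Here $M_N\ge\pi^{-1/2}$, $\mathbb EY_+=(2\pi)^{-1/2}$, and $h\le c_1\sqrt{N_0}$. A small enough $c_1$ makes the right side of (16) at least $0.1$.

Thus $\mathbb ER_T\ge cT\tau\sqrt{\log N}$ for all $N\ge2$. Moreover $0\le R_T\le\frac{2T\tau}n\sum_i\max_x|Y_{(i,x)}|$, so $\mathbb ER_T^2\le CT^2\tau^2\log N$. By the Paley–Zygmund inequality, $R_T\ge\frac12\mathbb ER_T$ with probability at least a universal constant. Take $\delta_0$ below that constant.

**The term $\sigma\sqrt{T\kappa\ell/n}$.** Partition $\mathcal X$ into $q=\max\{2,\lceil\kappa\rceil\}$ nonempty cells. Let every task equal $\tau Y_a$ on cell $a$, where the $Y_a$ are independent standard Gaussians and $\tau^2=\sigma^2\kappa/(nT)\le1$. By (15), $\kappa_T\le d_T\le\kappa\le D$.

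Fix $y\ge\sqrt{2\log(4N)}$. The event

$$E=\{2y\le Y_1\le3y,\ \ |Y_a|\le y\text{ for all }a\ge2\}$$

has probability at least $e^{-Cy^2}$. Let $P_0$ be the law of the experiment given $E$. Let $O$ be the event that at least half of the $nT$ queries fall in cell 1.

On $E\setminus O$ we have $R_T\ge T\tau y/2$. If $P_0(O)\le\frac12$, this regret therefore occurs with probability at least $\mathbb P(E)/2$.

Suppose instead that $P_0(O)>\frac12$. Under $P_0$, some cell $a\ge2$ receives at most $nT/(q-1)\le2nT/\kappa$ queries in expectation. Let $P_1$ be the experiment that draws $Y$ conditionally on $E$ and then adds $5y$ to $Y_a$. The relative entropy of the history under $P_0$ with respect to $P_1$ is at most

$$\frac{2nT}\kappa\cdot\frac{25y^2\tau^2}{2\sigma^2}=25y^2.$$

Data processing gives $\frac12\log(1/P_1(O))\le25y^2+\log2$, so $P_1(O)\ge\frac14e^{-50y^2}$.

Under $P_1$ we have $Y_a-Y_1\ge y$, so $O$ forces $R_T\ge T\tau y/2$. We also have $4y\le Y_a\le6y$, so the prior density of $Y$ is at least $\mathbb P(E)e^{-18y^2}$ times its density under $P_1$.

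In both cases, $\mathbb P(R_T\ge T\tau y/2)>e^{-C_1y^2}$ for a universal $C_1$. If $\ell\ge2C_1\log(4N)$, take $y^2=\ell/C_1$. Otherwise $\kappa\ell\le6C_1D\log N$, and the first prior already gives this term.

**The additive term.** Put $q=\lfloor\min\{\kappa,\log_2N\}\rfloor$, and map $\mathcal X$ onto $\{-1,1\}^q$. Let every task equal $\langle x,g\rangle/\sqrt q$, with $g$ standard Gaussian. The covariance has rank $q$, so $\kappa_T\le d_T\le q\le\kappa$.

The regret of the first round is $(\|g\|_1-\langle\bar x,g\rangle)/\sqrt q$, where the average query $\bar x$ is independent of $g$. By symmetry of $g$, for every $t$,

$$\mathbb P(R_T\ge t)\ge\tfrac12\,\mathbb P\big(\|g\|_1/\sqrt q\ge t\big).$$

At $t=c\sqrt q$, the right side is at least a universal constant, by Paley–Zygmund. At $t=\sqrt\ell$, it exceeds $e^{-\ell}$ for all large $\ell$, because $\|g\|_1/\sqrt q$ is at least the standard Gaussian variable $\sum_ag_a/\sqrt q$. Decreasing $\delta_0$ if necessary completes the proof. ■

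## Appendix B. Additional Example Details

**Proof of Proposition 5** The covariance has rank $N$. Hence $d_T\le N$ and $\gamma_T\le\frac N2\log(1+nT)$. It follows that $U_T=O(T^{-1/2}\log T)$, and that Theorem 1 gives $R_T=O(\sqrt{\log T})$ for both versions of our algorithm.

The maximum of the common function is $(2+o(1))\sqrt{\log T}$ in probability. The first-round queries of any algorithm are independent of $f$. Given these queries, their average value is Gaussian with mean and variance at most one. So the first round alone costs at least $\sqrt{\log T}$, with probability tending to one.

Under MT-GP-UCB, all tasks have the same acquisition function. Its maximizer is almost surely unique in every round. To see this, generate the successive observations at each point in advance. The acquisition value of a point, in a given round and after a given positive number of observations, has a continuous law and is independent of the values at other points. Unqueried points have distinct deterministic values. Only countably many pairs of values can be compared, so ties have probability zero.

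All tasks therefore query the same point in each round, and new points are opened in decreasing order of prior mean. The first $T$ rounds stay inside a fixed set of $T$ points. The maximum over that set is $(\sqrt2+o(1))\sqrt{\log T}$ in probability. Since $2-\sqrt2>\frac12$, the claim follows. ■
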